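# Sharp Conditions for the Gradient of Mutual Information in Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear projection for classification can be designed by following the gradient of the mutual information between the label and the noisy projected signal. We determine which signal tails guarantee that this gradient exists. For Gaussian noise, the gradient formula of Chen et al. (2012) holds whenever $E[|X|\sqrt{\log(e+|X|)}]<\infty$, even if the MMSE matrices in its derivation are infinite. For every tail violating this condition, there is a two-class problem with no gradient. More generally, we obtain derivatives of every order $k$, for arbitrary labels and a wide class of additive noise, under a $k$-th moment condition with an explicit noise-dependent weight. The condition is optimal for Gaussian, logistic, Student-$t$ and sufficiently smooth compactly supported noise, among others.

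## 1. Introduction

High-dimensional signals are often classified from a few linear measurements. A natural way to choose the measurements is to maximize the mutual information (MI) between them and the class label (Torkkola, 2003; Nenadic, 2007), because MI controls the Bayes error (Hellman & Raviv, 1970). This objective rarely has a closed form, so its derivatives are the main tool for optimizing it.

For Gaussian noise, Palomar & Verdú (2006) expressed the gradient of the input–output MI through the minimum mean-square error (MMSE) matrix. Chen et al. (2012) deduced a formula for the label MI and stated it for any signal distribution. Later work treats Poisson and nonlinear measurements (Wang et al., 2013; 2014), general channels (Palomar & Verdú, 2007; Sedighizad & Seyfe, 2016; Wadayama, 2026), and higher derivatives (Payaró & Palomar, 2009; Nguyen, 2023).

These results leave open when the derivatives exist. The argument of Chen et al. subtracts MMSE matrices, which may be infinite when the signal has infinite variance. The more general formulas assume regularity conditions that permit differentiation under an expectation. The question matters in dimensionality reduction, because an arbitrarily small rotation of the projection exposes coordinates that were previously unobserved.

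The main contribution of this paper is a sharp answer. We associate with the noise a weight $\omega$ that grows at most logarithmically, and prove that the MI is $k$ times continuously differentiable when $E[|X|^k\omega(|X|^k)]<\infty$. The derivatives have explicit formulas, and their bounds do not depend on the projection or on the number of classes. We then prove a converse, separately for each tail distribution. To our knowledge, both the sufficient condition and the converse are new even for the first derivative under Gaussian noise.

## 2. Main Result

Let $X\in\mathbb R^N$ be the signal and $C$ a label in any standard Borel space. This includes classification, regression and the case $C=X$. The measurement is

$$Y=\Phi X+\epsilon,\qquad \Phi\in\mathbb R^{d\times N},\tag{1}$$

where $\epsilon$ has density $f$ and is independent of $(C,X)$. The design problem is

$$\max_\Phi\ J(\Phi):=I(C;Y)\quad\text{s.t.}\quad\Phi\Phi^\top=I_d .\tag{2}$$

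Write $x_Y=E[X|Y]$, $x_Y(C)=E[X|Y,C]$ and $\iota(m,y)=\log\big(p(y|m)/p(y)\big)$. Norms are Euclidean or Frobenius, and $T[v^j]$ is the $j$-linear form $T$ evaluated at $(v,\dots,v)$. The positive constants $K$ and $\kappa$ may change from line to line.

We first recall the known result, with a hypothesis that makes all its terms finite.

**Theorem 1.** *(Palomar & Verdú, 2006; Chen et al., 2012) Let $\epsilon\sim\mathcal N(0,R^{-1})$, let $C$ take $M$ values with probabilities $w_m$, and let $E|X|^2<\infty$. Let $\Sigma$ be the MMSE matrix of $X$ given $Y$, and $\Sigma_m$ the same matrix within class $m$. Then*

$$\nabla J=R\Phi\Big(\Sigma-\sum_m w_m\Sigma_m\Big)=R\Phi\,E\big[(x_Y(C)-x_Y)(x_Y(C)-x_Y)^\top\big].\tag{3}$$

To state our result, let $g(z)\propto(1+|z|)^{-d-1}$ be a probability density on $\mathbb R^d$. Define the *weight* of the noise by

$$\omega(r)=\sup_{0\le s\le r}\ \sup_{|z-z'|\le1}\ \log\frac{g(z)+sf(z)}{g(z')+sf(z')}.\tag{4}$$

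It measures how much the log-density can change over a unit step once the noise is slightly contaminated by $g$. The function $\omega$ is nondecreasing, and

$$\omega(r)\ge\omega(0)=(d+1)\log2>1,\qquad\omega(\lambda r)\le\omega(r)+\log\lambda\quad(\lambda\ge1).\tag{5}$$

Put $S_j=|D^jf|/f$ on $\{f>0\}$. We call the noise *$k$-regular* if $f$ is bounded and continuous, $f\in W^{k,1}(\mathbb R^d)$, $\omega(1)<\infty$, $E\log(1+|\epsilon|)<\infty$, and

$$E\Big[S_j(\epsilon)^{k/j}+S_j(\epsilon)\big(|\epsilon|+\log(1+S_j(\epsilon))\big)\Big]<\infty,\qquad1\le j\le k.\tag{6}$$

The weak derivatives $D^jf$ vanish almost everywhere on $\{f=0\}$, and we set them and $S_j$ to zero there. These conditions involve only the noise, and examples are given in Section 6.

For a direction $\Delta\in\mathbb R^{d\times N}$, define

$$\rho_j=(-1)^j\,D^jf(\epsilon)[(\Delta X)^j]/f(\epsilon).$$

Let $\mathcal P_k$ be the set of partitions of $\{1,\dots,k\}$ into at least two blocks, and put $c_\pi=(-1)^{|\pi|}(|\pi|-2)!$. The set $\mathcal P_1$ is empty.

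**Theorem 2.** *Let $k\ge1$, let the noise be $k$-regular, and suppose that*

$$E\big[|X|^k\,\omega(|X|^k)\big]<\infty.\tag{7}$$

*Then $J$ is finite and $k$ times continuously differentiable on $\mathbb R^{d\times N}$, with*

$$D^kJ(\Phi)[\Delta^k]=E\big\{E[\rho_k\,\iota(C,Y)\,|\,C,X]\big\}+\sum_{\pi\in\mathcal P_k}c_\pi\,E\Big[\prod_{B\in\pi}E[\rho_{|B|}|Y,C]-\prod_{B\in\pi}E[\rho_{|B|}|Y]\Big].\tag{8}$$

*For a constant $K$ depending only on $f$ and $k$,*

$$\big|D^kJ(\Phi)[\Delta^k]\big|\le K\Big(1+E\big[|\Delta X|^k\omega(|\Delta X|^k)\big]\Big).\tag{9}$$

*For $\epsilon\sim\mathcal N(0,R^{-1})$, condition (7) is equivalent to $E[|X|^k\sqrt{\log(e+|X|)}]<\infty$. The case $k=1$ then gives the absolutely convergent formula*

$$\nabla J=E\big[R\Phi\,(x_Y(C)-x_Y)(x_Y(C)-x_Y)^\top\big].\tag{10}$$

*Proof.* Put $U=\Phi X$, $V=\Delta X$ and $p(y)=Ef(y-U)$. We first study $H(\Phi)=\int p\log p$. It is finite and locally bounded, because

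$$E\log g(Y)\le H\le\log\sup f .$$

*Step 1: regularization.* Translation is continuous in $L^1$, $f\in W^{k,1}$ and $E|X|^k<\infty$. Hence $\Phi\mapsto p$ is a $C^k$ map into $L^1$, with derivatives along $\Delta$ given by

$$p^{(j)}(y)=(-1)^jE\,D^jf(y-U)[V^j]=p(y)\,E[\rho_j|Y=y].$$

For $0<\delta\le1$, let

$$H_\delta=\int\big[(p+\delta)\log(p+\delta)-\delta\log\delta\big].$$

The integrand equals $\int_0^p(1+\log(s+\delta))\,ds$, so $H_\delta\downarrow H$ as $\delta\downarrow0$. Each $H_\delta$ is continuous in $\Phi$.

Along any line $\Phi+t\Delta$, Fubini's theorem shows that $t\mapsto p(y)$ lies in $W^{k,1}_{\rm loc}$ for almost every $y$. Faà di Bruno's formula and $\int p^{(k)}=0$ give, in the sense of distributions on that line,

$$\partial_\Delta^kH_\delta=A_\delta+B_\delta,\qquad A_\delta=\int p^{(k)}\log(p+\delta),\qquad B_\delta=\sum_{\pi\in\mathcal P_k}c_\pi\int\frac{\prod_{B\in\pi}p^{(|B|)}}{(p+\delta)^{|\pi|-1}}.\tag{11}$$

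Integration over $y$ is justified by the boundedness of $\log(p+\delta)$ and by the bound in Step 3.

*Step 2: the leading term.* Let $q(y)=Eg(y-U)$ and $Q=q(Y)/p(Y)$, so that $EQ\le1$. For $r\ge1$ and $\delta\ge0$, put $P_r=p+\delta+q/r$.

By (4), the function $f+g/r$ changes by a factor of at most $e^{\omega(r)}$ over a unit step. This property is preserved by averaging translates and by adding $\delta$. Therefore

$$|\log P_r(u+z)-\log P_r(u)|\le\omega(r)(1+|z|)\quad\text{for all }u,z.$$

We now let the level of contamination depend on the signal. Set $r=\max(1,|V|^k)$ and

$$\Xi_\delta=\rho_k\big[\log(p(Y)+\delta)-\log P_r(U)\big].$$

Since $E[\rho_k|X]=0$, we have $A_\delta=E\,\Xi_\delta$ for $\delta>0$. Also,

$$0\le\log P_r(Y)-\log(p(Y)+\delta)\le\log(1+Q/r).$$

For $a,x,y\ge0$ we have

$$a\log(1+xy)\le a\log(1+ax)+y,\tag{12}$$

because $1+xy\le(1+ax)(1+y/a)$ when $a>0$. Take $\tau\in(0,1]$ and apply (12) with $a=|V|^kS_k(\epsilon)$, $x=1/(\tau r)$ and $y=\tau Q$. This yields, for all $\delta\ge0$,

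$$|\Xi_\delta|\le|V|^kS_k(\epsilon)\Big[\omega(r)(1+|\epsilon|)+\log\big(1+S_k(\epsilon)/\tau\big)\Big]+\tau Q.\tag{13}$$

The first term on the right is integrable by independence, (6) and (7). It depends on neither $\Phi$ nor $\delta$. The second term has mean at most $\tau$. Hence the variables $\Xi_\delta$ are uniformly integrable over all $\Phi$ and $\delta$.

The functions $p$ and $q$ are jointly continuous in $(\Phi,y)$, and $p(Y)>0$ almost surely. Vitali's theorem therefore shows that

$$A_\delta\to A_0:=E\,\Xi_0=E\big\{E[\rho_k\log p(Y)|X]\big\},$$

and that $A_0$ is continuous in $\Phi$. Taking $\tau=1$ bounds every $|A_\delta|$ by the right side of (9).

*Step 3: the remaining terms.* Let

$$w(y)=\sum_{1\le j<k}E\big[|V|^k(fS_j^{k/j})(y-U)\big].$$

Hölder's inequality gives $|p^{(j)}|\le w^{j/k}p^{1-j/k}$ for $j<k$. Each integrand in $B_\delta$ is therefore at most $w$ in absolute value, and $\int w\le KE|V|^k$. Thus $B_\delta\to B_0$, where the integrands of $B_0$ are set to zero on $\{p=0\}$.

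To see that $B_0$ is continuous, let $\Phi_l\to\Phi$. The corresponding functions $p$, $p^{(j)}$ and $w$ converge in $L^1$, so every subsequence has a further subsequence along which they converge almost everywhere. The integrands then converge wherever the limiting $p$ is positive. Where it vanishes, so does the limiting $w$, and the integrands tend to zero. The generalized dominated convergence theorem gives continuity.

*Step 4: removing the regularization.* The hypotheses of order $k$ imply those of every lower order. At order one, $A_\delta$ is linear in $\Delta$ and uniformly bounded for $|\Delta|\le1$. The functions $H_\delta$ are thus uniformly Lipschitz, and $H$ is continuous.

Letting $\delta\to0$ in (11) gives $\partial_\Delta^kH=A_0+B_0$ as distributions on $\mathbb R^{d\times N}$, for every $\Delta$. By polarization, all distributional derivatives of order $k$ are continuous. Hence $H\in C^k$.

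*Step 5: the label.* Let $H_m$ be defined like $H$ from the law of $X$ given $C=m$. This law satisfies (7) for almost every $m$, and $J=EH_C-H$. The derivatives of $H_m$ of orders $1,\dots,k$ are bounded, uniformly in $\Phi$, by a constant times

$$1+E[|X|^k\omega(|X|^k)\,|\,C=m].$$

This bound is integrable in $m$, so we may differentiate under the expectation. We obtain $J\in C^k$, together with (8) and (9).

*Step 6: Gaussian noise.* Here $\omega(r)\asymp\sqrt{\log(e+r)}$, as computed in Section 6, and $\rho_1=\epsilon^\top RV$. Put

$$Z=\Phi(x_Y(C)-x_Y)=E[\epsilon|Y]-E[\epsilon|Y,C].$$

Differentiating the Gaussian mixtures $p(y)$ and $p(y|m)$ gives $\nabla_y\iota(C,Y)=RZ$. By Jensen's inequality, both $|Z|$ and $E[|Z|\,|\,Y]$ have sub-Gaussian tails.

For $a,b\ge0$ we have $ab\le a\sqrt{\log(1+a)}+be^{b^2}$. Hence the product of $|X|$ with any sub-Gaussian variable is integrable. It follows that $ZX^\top$, $Zx_Y(C)^\top$ and $Zx_Y^\top$ are integrable. Gaussian integration by parts in (8), conditionally on $(C,X)$, gives

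$$\nabla J=E[RZX^\top]=E[RZx_Y(C)^\top].$$

Finally $E[Zx_Y^\top]=0$, because $E[Z|Y]=0$. This proves (10). □

Theorem 2 contains Theorem 1. Its uniform bound also supplies a step size for the gradient method of Chen et al. (2012). Suppose there are $M$ classes and the hypotheses hold with $k=2$. The method is then as follows.

1. Choose $L>0$ bounding the right side of (9) over $|\Delta|=1$, and a feasible initial $\Phi$.
2. Compute $\nabla J(\Phi)$ from (8), or from (10) for Gaussian noise.
3. Let $\Phi_+$ be a nearest matrix with orthonormal rows to $\Phi+\nabla J(\Phi)/(2L)$.
4. Replace $\Phi$ by $\Phi_+$ and return to step 2.

The standard analysis applies (cf. Boumal et al., 2019). The projection gives $\langle\nabla J,\Phi_+-\Phi\rangle\ge L|\Phi_+-\Phi|^2$, so $J$ increases by at least $\frac L2|\Phi_+-\Phi|^2$. The projection residual is normal to the constraint set, so the tangential gradient at $\Phi_+$ has norm at most $3L|\Phi_+-\Phi|$. Since $0\le J\le\log M$, one of the first $T$ updates has squared tangential gradient at most $18L(\log M)/T$.

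By (5) and Jensen's inequality, one may take $L=K(1+\sup_{|v|=1}E|v^\top X|^3)$ when this is finite. This choice has no further dependence on $N$ or $M$.

## 3. Theoretical Analysis

We now ask whether (7) can be weakened. Let $\nu$ be a probability law on $[0,\infty)$. Let $\mathcal X(\nu)$ be the class of signals $X=(U,W)\in\mathbb R^d\times\mathbb R^{d+1}$ for which $U$ has all moments and $|W|$ has law $\nu$. The feasible projection $\Phi_0=[\,I_d\ \ 0\,]$ observes only $U$.

Call $f$ *nearly log-concave* if it lies between two positive multiples of a log-concave function.

**Theorem 3.** *Let the noise be $k$-regular, and assume one of the following:*

*(a) $\int s^k\,d\nu=\infty$;*

*(b) $f$ is compactly supported or nearly log-concave, and $\int s^k\omega(s^\theta)\,d\nu=\infty$ for some $\theta\in(0,k)$.*

*Then there are $X\in\mathcal X(\nu)$ and an equiprobable binary label such that the restriction of $J$ to some line through $\Phi_0$ is not $k$ times differentiable at $\Phi_0$.*

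*Proof. Step 1: a criterion.* Let $(C,U,V)$ be independent of $\epsilon$, where $C$ is binary, $U,V\in\mathbb R^d$, and $U$ has all moments. Let $\iota$ be the information density for the output $U+\epsilon$, and put

$$\Gamma(m,u)=(-1)^k\int D^kf(z)\,\iota(m,u+z)\,dz .$$

Suppose that

$$E\big|\Gamma(C,U)[V^k]\big|=\infty,\qquad E\Big[E\big[|V|^j\,|\,C,U\big]^{k/j}\Big]<\infty\quad(1\le j<k).\tag{14}$$

We claim that for some event $A$ determined by $(C,U,V)$, the function $t\mapsto I(C;U+tV1_A+\epsilon)$ is not $k$ times differentiable at $0$. The argument is the category argument of the uniform boundedness principle.

Assume that the positive part of $\Gamma(C,U)[V^k]$ has infinite mean; the other case is the same. For $l\ge1$, let

$$A_l=\{l-1\le|V|<l,\ \Gamma(C,U)[V^k]>0\}.$$

For $\sigma\in\{0,1\}^{\mathbb N}$, let $F_\sigma(t)$ be the MI above with $A=\bigcup_{\sigma_l=1}A_l$.

If $\sigma$ and $\sigma'$ agree in their first $l$ entries, the two outputs agree outside an event of probability $\tau=P(|V|\ge l)$. Conditioning on that event gives $|F_\sigma(t)-F_{\sigma'}(t)|\le h_b(\tau)+\tau\log2$, where $h_b$ is binary entropy. So $F_\sigma(t)$ is continuous in $\sigma$, and

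$$\Theta(\sigma)=\sup_{0<t\le1}t^{-k}\Big|\sum_{j=0}^k(-1)^{k-j}\binom kjF_\sigma(jt)\Big|$$

is lower semicontinuous.

Suppose every $F_\sigma$ is $k$ times differentiable at $0$. Then $\Theta$ is finite everywhere. By Baire's theorem, it is bounded on a set obtained by fixing the first $l_0$ entries of $\sigma$. In this set, take $\sigma_l=1$ for $l_0<l\le l_1$ and $\sigma_l=0$ for $l>l_1$.

Now $V1_A$ is bounded, so (8) computes $F_\sigma^{(k)}(0)$. Its first term is $E[\Gamma(C,U)[V^k]1_A]$, which tends to infinity with $l_1$. In the other terms, each conditional expectation of $\rho_j$ has $L^{k/j}$ norm at most

$$\|S_j(\epsilon)\|_{k/j}\,\big\|E[|V|^j|C,U]\big\|_{k/j}.$$

Those terms stay bounded by (14) and Hölder's inequality. This contradicts $|F_\sigma^{(k)}(0)|\le\Theta(\sigma)$ and proves the claim.

*Step 2: prescribing the tail.* For $i\ge1$ and a small constant $\alpha\in(0,1]$, put

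$$\mathcal I_i=[2^i,2^{i+1}),\qquad\alpha_i=\alpha\min\{\nu(\mathcal I_i),2^{-ik}\}.$$

Then $\sum_i\alpha_i2^{ik}=\infty$ in case (a), and $\sum_i\alpha_i2^{ik}\omega(2^{i\theta})=\infty$ in case (b). Indeed, if the minimum equals $2^{-ik}$ infinitely often, then infinitely many terms are at least $\alpha$. Otherwise divergence follows from the hypothesis and (5).

Below, $V$ will vanish outside disjoint events $E_i$ of probabilities $\alpha_i$, with finitely many indices possibly omitted. Given $E_i$, the length $|V|$ will be drawn independently from $\nu(\cdot\,|\,\mathcal I_i)$. For any $A$, the law of $|V|1_A$ restricted to $(0,\infty)$ is then dominated by $\nu$.

Set $W_0=0$ where $V1_A\ne0$, and elsewhere draw $W_0$ from the normalized remainder of $\nu$. Then $X=(U,V1_A,W_0)$ belongs to $\mathcal X(\nu)$. Along the line $[\,I_d\ \ tI_d\ \ 0\,]$, its MI is the function in Step 1. It remains to arrange (14).

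*Step 3: case (a).* Let $C$ be uniform on $\{0,1\}$. Let $U=Ce_1+\xi$, where $\xi$ is independent with density proportional to $e^{-|u|}$. The ratio $p(y|1)/p(y|0)$ lies in $[1/e,e]$. Hence $G(u)=E\,\iota(1,u+\epsilon)$ is bounded and $C^k$, with $D^kG=\Gamma(1,\cdot)$.

The function $G$ is not constant, since

$$E[G(U)|C=1]=D_{\rm KL}(p(\cdot|1)\|p)>0>-D_{\rm KL}(p\|p(\cdot|1))=EG(U).$$

It is therefore not a polynomial. So there are a unit vector $n$ and a ball $\mathcal B$ on which $|\Gamma(1,u)[n^k]|\ge\kappa$.

Take $\alpha\le P(C=1,U\in\mathcal B)$. Select the $E_i$ inside $\{C=1,U\in\mathcal B\}$ by independent randomization, and let $V$ point along $n$. The first condition in (14) follows from Step 2. The second holds because $\sum_i\alpha_i2^{ij}<\infty$ for $j<k$.

If $\omega$ is bounded, (b) implies (a). From now on we assume (b) with $\omega(r)\to\infty$. Under either hypothesis on $f$, there is $\gamma>0$ with $f(z)\le Ke^{-\gamma|z|}$.

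*Step 4: a point where the weight is attained.* Let $\Lambda_r(u)=E\log(1+rf(u+\epsilon))$, which is a $C^k$ function, and fix $\zeta\in(0,1)$. We show that for every large $r$ there are a point $v$ and a unit vector $n$ with

$$|v|\le K\log r,\qquad\big|D^k\Lambda_r(v)[n^k]\big|\ge\kappa\,\omega(r^\zeta)-K.\tag{15}$$

If $f$ has compact support, then $\Lambda_r(0)\ge\kappa\log r-K$, while $\Lambda_r$ vanishes outside a fixed ball. The mean value theorem for a $k$-th finite difference, together with (5), gives (15).

Now let $f$ be comparable to a log-concave $\tilde f$, and put $\psi=\max\{0,\log(r\tilde f)\}$. This function differs from $\log(1+rf)$ by at most $K$. It is concave on the convex set $O=\{\psi>0\}$, on which $|z|\le K\log r$. Let

$$w_r=\sup_{|z-z'|\le1}\big(\psi(z)-\psi(z')\big).$$

We first check that $\omega(r^\zeta)\le w_r+K$. For $s\le r^\zeta$ and $s'=s/g(z)$, the ratio in (4) is at most

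$$2^{d+1}\,\frac{1+s'f(z)}{1+s'f(z')}.$$

This is bounded if $s'f(z)\le1$. Otherwise the exponential tail of $f$ forces $|z|\le K\log r$, so $s'\le r$ for large $r$. When the displayed fraction exceeds one, it increases with $s'$. Replacing $s'$ by $r$ proves the inequality.

Next we find a point near the boundary of $O$ where $\psi$ is large. Choose $z$ and $|h|\le1$ so that $\psi(z)-\psi(z+h)$ is positive and at least $w_r-1$. Let $j\ge0$ be the largest integer with $z+jh\in O$. Put $x=z$ if $j=0$, and $x=z+(j-1)h$ otherwise. By concavity, successive drops inside $O$ are nondecreasing. Hence $\psi(x)\ge w_r-1$ and $\operatorname{dist}(x,O^c)\le2$.

Fix a ball $B(z_0,b)$ with $b\le1$ on which $f$ is bounded below. For large $r$ it lies in $O$, and $\psi(z_0)\ge\sup\psi-K$. The segment from $x$ to $z_0$ therefore contains a point $x_0$ with

$$b\le\operatorname{dist}(x_0,O^c)\le2,\qquad\psi_0:=\psi(x_0)\ge w_r-K.$$

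Since $\psi$ is concave and nonnegative on $O\supset B(x_0,b)$,

$$\psi\ge\psi_0/2\ \text{ on }B(x_0,b/2),\qquad\psi(y)\le\psi_0\big(1+|y-x_0|/b\big)\ \text{ for all }y.$$

A supporting hyperplane at a nearest boundary point gives a unit vector $n$ such that $\psi(y)=0$ whenever $n^\top(y-x_0)>2$.

Put $\lambda(s)=E\psi(x_0-z_0+sn+\epsilon)$. These three properties give $\lambda(0)\ge\kappa\psi_0$ and, for $s\ge0$,

$$\lambda(s)\le\psi_0\,E\Big[\Big(1+\frac{s+|\epsilon-z_0|}{b}\Big)1\{|\epsilon-z_0|\ge s-2\}\Big].$$

The last expectation does not depend on $r$ and tends to zero as $s\to\infty$. For a sufficiently large fixed $T$, the $k$-th difference of $\lambda$ at $0,T,\dots,kT$ thus has magnitude at least $\kappa\psi_0/2$. The corresponding difference of $\Lambda_r$ differs from it by at most $K$. The mean value theorem proves (15).

*Step 5: case (b).* Fix $\theta<\theta_1<\theta_2<k$, and put

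$$a_i=2^{-i\theta_2},\qquad r_i=2^{i\theta_1}.$$

Let $v_i,n_i$ be given by (15) with $r=r_i$ and $\zeta=\theta/\theta_1$, so that $|v_i|\le Ki$. Put $u_i=i^3e_1+v_i$, and define the probability measure

$$\mu=\frac1{Z_0}\sum_{i\ge i_0}a_i\big(r_i\,\delta_{i^3e_1}+\delta_{u_i}\big).$$

It has all moments. For large $i_0$, each $u_i$ is at distance at least $i^2$ from every atom with another index.

In class 1, let $U\sim\mu$. In class 0, let $U$ be the sum of a draw from $\mu$ and an independent vector $\xi$ with density proportional to $e^{-\gamma|u|}$.

The function $\log p(\cdot|0)$ is $\gamma$-Lipschitz. The density of $\xi+\epsilon$ is at least $\kappa f$, so $p(\cdot|0)\ge\kappa\,p(\cdot|1)$. Hence $|\log p(u+z)-\log p(u)|\le K+\gamma|z|$. Since $\int D^kf=0$, the contribution of $\log p$ to $\Gamma(1,u)$ is bounded uniformly in $u$.

For the class density, write

$$p(u_i+z|1)=\frac{a_i}{Z_0}\big[r_if(v_i+z)+f(z)+\chi_i(z)\big],$$

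where $\chi_i\ge0$ collects the other atoms. By separation and the exponential tail, $\chi_i(z)\le K$ for $|z|\le i^2/2$. Everywhere, $\chi_i\le K/a_i$. Thus $\log(1+\chi_i(z))\le K(1+|z|)$. The logarithm of the bracket therefore differs from $\log(1+r_if(v_i+z))$ by at most

$$|\log f(z)|+K(1+|z|).$$

This error is integrable against $|D^kf|$. Indeed, $|\log f|\le\log(1+g/f)+K(1+|z|)$, and (12) gives $S_k\log(1+g/f)\le S_k\log(1+S_k)+g/f$. We conclude that $\Gamma(1,u_i)=D^k\Lambda_{r_i}(v_i)+O(1)$. For large $i$,

$$\big|\Gamma(1,u_i)[n_i^k]\big|\ge\kappa\,\omega(2^{i\theta}).$$

Let $\beta_i=P(C=1,U=u_i)\ge a_i/(2Z_0)$. For small $\alpha$, we can select $E_i$ inside this event and let $V$ point along $n_i$ on $E_i$. Step 2 gives the first condition in (14). For $j<k$, the expectation in the second condition is at most

$$\sum_i\beta_i\Big(\frac{\alpha_i2^{(i+1)j}}{\beta_i}\Big)^{k/j}=2^k\sum_i\alpha_i2^{ik}\Big(\frac{\alpha_i}{\beta_i}\Big)^{k/j-1}\le K\sum_i2^{-i(k-\theta_2)(k/j-1)}<\infty.$$

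This establishes (14). □

Together, the two theorems give an exact criterion.

**Corollary 4.** *Let the noise be $k$-regular. Suppose that $\omega$ is bounded, or that $f$ is compactly supported, or that $f$ is nearly log-concave with $\omega(r^2)\le K\omega(r)$. Then $J$ is $k$ times differentiable for every $X\in\mathcal X(\nu)$ and every binary label if and only if*

$$\int s^k\,\omega(s^k)\,d\nu(s)<\infty.$$

*In that case $J\in C^k$ for every label.*

*Proof.* If the integral is finite, (7) follows from $|X|\le2\max(|U|,|W|)$ and (5). Suppose it is infinite. For bounded $\omega$, apply Theorem 3(a). In the other two cases apply Theorem 3(b) with $\theta=k/2$. For compact support this is allowed because $\omega(r)\asymp\log(e+r)$, as shown in Section 6. □

Some consequences are worth listing.

- Under Gaussian noise, the gradient formula does not hold for every signal distribution. Even a finite mean is insufficient.
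- Under Gaussian noise, finite variance guarantees a continuous gradient but does not guarantee a Hessian.
- The condition $E[|X|^k\log(e+|X|)]<\infty$ suffices for every $k$-regular noise. Compactly supported noise shows that no weaker tail condition does.

## 4. Mixture of Student-$t$ Signal Model

Theorem 2 allows the Gaussian components used by Chen et al. (2012) to be replaced by heavy-tailed ones. In class $m$, choose component $o$ from a finite set with probability $\pi_{mo}$, and set

$$X=\mu_{mo}+\sqrt\eta\;\Omega_{mo}^{1/2}G .$$

Here $\Omega_{mo}$ is positive definite, $G$ is standard normal, and $a/\eta$ is an independent $\chi^2_a$ variable. All moments of order below $a$ are finite, so (7) holds for every $k<a$.

Let the noise be Gaussian, with $d<N$ and $1<a\le2$. For a given component, choose $v\ne0$ with $\Phi\Omega_{mo}v=0$. Within that component, $v^\top\Omega_{mo}^{1/2}G$ is independent of $(\eta,Y)$. Every estimate of $v^\top X$ therefore has mean-square error at least $E[\eta]\,v^\top\Omega_{mo}v=\infty$. Both $\Sigma$ and the $\Sigma_m$ have infinite trace, and the difference in (3) is undefined.

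Formula (10) remains valid. With $\Psi_{mo}=\eta\,\Phi\Omega_{mo}\Phi^\top+R^{-1}$, Gaussian conditioning gives

$$p(y|m)=\sum_o\pi_{mo}\,E_\eta\,\mathcal N(y;\Phi\mu_{mo},\Psi_{mo}),$$

$$x_y(m)=\frac1{p(y|m)}\sum_o\pi_{mo}\,E_\eta\Big[\mathcal N(y;\Phi\mu_{mo},\Psi_{mo})\big(\mu_{mo}+\eta\,\Omega_{mo}\Phi^\top\Psi_{mo}^{-1}(y-\Phi\mu_{mo})\big)\Big],$$

and $x_y=\sum_mp(m|y)\,x_y(m)$. Only one-dimensional integrals are required. Because (10) converges absolutely, its Monte Carlo average over draws of $(C,Y)$ converges almost surely to the gradient.

## 5. Related Methods

The form of the first derivative is known. Palomar & Verdú (2007) give a representation for general channels. Score-function versions appear in Babaie-Zadeh et al. (2004) and Sedighizad & Seyfe (2016), where a polynomial growth bound on the scores is assumed. Wadayama (2025; 2026) gives the score-difference formula for task variables and for stochastic networks, assuming that differentiation and expectation can be interchanged. Those models are more general than (1). For model (1), Theorem 2 replaces such assumptions by separate, checkable conditions on the signal and the noise. Theorem 3 shows that the derivative can fail to exist without the signal condition.

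The closest quantitative results use second moments or stronger assumptions. Polyanskiy & Wu (2016) prove continuity of entropy in the quadratic Wasserstein distance by bounding the growth of $\nabla\log p$. Goldfeld et al. (2022) bound the Lipschitz constant of projected entropy using covariance and Fisher information. Goyal & Shetty (2019) obtain a Lipschitz gradient for Gaussian-smoothed sub-Gaussian signals. Like Polyanskiy and Wu, we control entropy through the variation of a log-density. The signal-dependent contamination in (13) is what brings the moment requirement down to its optimal level.

For Gaussian noise, Payaró & Palomar (2009) compute Hessians in terms quadratic in the posterior covariance. Nguyen (2023) derives all derivatives in the signal-to-noise ratios by the replica method, and Mansanarez et al. (2024) study entropy derivatives along the heat flow. In the scalar channel, Guo et al. (2011) prove that the MMSE is smooth at positive signal-to-noise ratio for every input. This is consistent with Theorem 3, whose obstruction lies in the kernel of $\Phi_0$.

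Two other ingredients have familiar antecedents. The quantities $E\,S_j^{k/j}$ are higher-order Fisher informations of the kind studied by Lions & Toscani (1995). The weight (4) resembles the privacy loss of an additive mechanism in approximate differential privacy, where Gaussian noise also produces the square root of a logarithm (Dwork & Roth, 2014).

## 6. Examples

Table 1 evaluates the criterion for several noise laws. In each row, $k$-regularity follows by differentiating the density, and Corollary 4 applies.

*Table 1.* Optimal moment conditions for $k$ derivatives, with $L_X=\log(e+|X|)$.

| Noise | Orders | Growth of $\omega(r)$ | Required finite moment |
|---|---|---|---|
| Laplace | $k=1$ | $1$ | $E\lvert X\rvert$ |
| Logistic, Student-$t$, Cauchy | all $k$ | $1$ | $E\lvert X\rvert^k$ |
| Gaussian | all $k$ | $\sqrt{\log r}$ | $E[\lvert X\rvert^kL_X^{1/2}]$ |
| $f\propto\exp\{-\frac12(1+z^\top Rz)^{\beta/2}\}$, $\beta\ge1$ | all $k$ | $(\log r)^{1-1/\beta}$ | $E[\lvert X\rvert^kL_X^{1-1/\beta}]$ |
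| $f\propto(1-\lvert z\rvert^2)_+^a$, $a>0$ | $k<a+1$ | $\log r$ | $E[\lvert X\rvert^kL_X]$ |

For positive $f$, the ratio in (4) is at most $\max\{2^{d+1},f(z)/f(z')\}$. This settles the first two rows, where $\log f$ is Lipschitz.

The Gaussian row is the case $\beta=2$ of the fourth row. There the ratio is at most $2^{d+2}$ unless $sf(z)>g(z)$, which forces $|z|\le K(\log r)^{1/\beta}$ for large $r$. Within unit distance of this region, $|\nabla\log f|\le K(\log r)^{1-1/\beta}$. This proves the upper bound. For the lower bound, take $s=r$, choose $z'$ on a fixed ray with $rf(z')=1$, and take $z$ one unit closer to the origin.

For any compactly supported $f$, choose $z,z'$ within unit distance with $f(z)>0=f(z')$. Then $\omega(r)\ge\log r-K$, and (5) gives the matching upper bound. When $a\le1$, the last row provides a gradient even though the noise has infinite Fisher information.

Theorem 3 is nonconstructive, but for $k=1$ and Gaussian noise there is an explicit counterexample. Let $\epsilon\sim\mathcal N(0,1)$ and $X=(U,V)\in\mathbb R^2$, with two equiprobable classes.

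- In class 1, $U\sim\mathcal N(0,1)$ and $V=e^{U^2/2}(1+U^2)^{-1}1\{U<0\}$.
- In class 0, $U$ is minus the absolute value of an $\mathcal N(0,3)$ variable, and $V=0$.

Then $E[|X|L_X^b]<\infty$ for every $b<1/2$. Consider the feasible projections $\Phi_t=(\cos t,\sin t)$, with outputs $Y_t$. At $t=0$,

$$\frac{p(y|0)}{p(y|1)}=\sqrt2\,e^{y^2/8}\,\bar F(\sqrt3\,y/2),$$

where $\bar F$ is the standard normal tail. The logarithmic derivative of this ratio is at most $y/4$ for $y\le0$. It is at most $-y/2$ for $y\ge0$, because the normal hazard rate at $x$ is at least $x$. Its magnitude is $O(1+|y|)$.

Let $\ell_m(y)=\log p(m|y)$ at $t=0$. It follows that $\ell_1$ is nondecreasing, that $\ell_1'(y)\ge|y|/8$ for sufficiently negative $y$, and that $|\ell_m'(y)|\le K(1+|y|)$.

The variational bound $J(\Phi_t)\ge\log2+E\,\ell_C(Y_t)$ (Barber & Agakov, 2003) is an equality at $t=0$. Replacing $U$ by $U\cos t$ changes $E\,\ell_C(U+\epsilon)$ by $O(t^2)$. Hence

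$$J(\Phi_t)-J(\Phi_0)\ge\tfrac12E\big[\ell_1(U\cos t+V\sin t+\epsilon)-\ell_1(U\cos t+\epsilon)\,\big|\,C=1\big]-Kt^2 .$$

The integrand is nonnegative for small $t>0$. Fatou's lemma gives

$$\liminf_{t\downarrow0}\frac{J(\Phi_t)-J(\Phi_0)}t\ge\tfrac12E[V\ell_1'(U+\epsilon)\,|\,C=1]\ge\kappa\int_{-\infty}^{-K}\frac{|u|}{1+u^2}\,du=\infty.$$

The objective thus has infinite slope along the constraint set of (2).

## 7. Conclusion

We have identified the signal tails under which the MI objective for linear projection design is guaranteed to have $k$ derivatives. For Gaussian noise the threshold is $E[|X|^k\sqrt{\log(e+|X|)}]<\infty$. This extends the gradient formula beyond finite MMSE matrices and shows where it stops being valid. The same argument covers general labels and non-Gaussian noise, and gives gradient ascent a rate of convergence to stationarity.

The converse concerns the worst joint distribution with a given tail, so a particular signal may still have a smooth objective when (7) fails. For noise outside Corollary 4, we have not proved that the weight $\omega$ is exactly optimal. Global optimization of (2) remains a separate problem.

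## References

Babaie-Zadeh, M., Jutten, C., and Nayebi, K. Differential of the mutual information. *IEEE Signal Processing Letters*, 2004.

Barber, D. and Agakov, F. The IM algorithm: a variational approach to information maximization. *NIPS*, 2003.

Boumal, N., Absil, P.-A., and Cartis, C. Global rates of convergence for nonconvex optimization on manifolds. *IMA J. Numerical Analysis*, 2019.

Chen, M., Carson, W., Rodrigues, M., Calderbank, R., and Carin, L. Communications inspired linear discriminant analysis. *ICML*, 2012. arXiv:1206.6397.

Dwork, C. and Roth, A. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

Goldfeld, Z., Greenewald, K., Nuradha, T., and Reeves, G. k-sliced mutual information: a quantitative study of scalability with dimension. arXiv:2206.08526, 2022.

Goyal, N. and Shetty, A. Non-Gaussian component analysis using entropy methods. *STOC*, 2019. arXiv:1807.04936.

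Guo, D., Wu, Y., Shamai, S., and Verdú, S. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 2011.

Hellman, M. and Raviv, J. Probability of error, equivocation, and the Chernoff bound. *IEEE Trans. Inf. Theory*, 1970.

Lions, P.-L. and Toscani, G. A strengthened central limit theorem for smooth densities. *J. Functional Analysis*, 1995.

Mansanarez, P., Poly, G., and Swan, Y. Derivatives of entropy and the MMSE conjecture. *IEEE Trans. Inf. Theory*, 2024.

Nenadic, Z. Information discriminant analysis: feature extraction with an information-theoretic objective. *IEEE Trans. PAMI*, 2007.

Nguyen, M.-T. Beyond the I-MMSE relation: derivatives of mutual information in Gaussian channels. arXiv:2303.02500, 2023.

Palomar, D. P. and Verdú, S. Gradient of mutual information in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2006.

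Palomar, D. P. and Verdú, S. Representation of mutual information via input estimates. *IEEE Trans. Inf. Theory*, 2007.

Payaró, M. and Palomar, D. P. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2009.

Polyanskiy, Y. and Wu, Y. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.

Sedighizad, M. and Seyfe, B. A generalized expression for the gradient of mutual information with the application in multiple access channels. arXiv:1607.05875, 2016.

Torkkola, K. Feature extraction by non-parametric mutual information maximization. *JMLR*, 2003.

Wadayama, T. Information gradient for nonlinear Gaussian channel with applications to task-oriented communication. arXiv:2510.20179, 2025.

Wadayama, T. Information gradient for directed acyclic graphs: a score-based framework for end-to-end mutual information maximization. arXiv:2601.01789, 2026.

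Wang, L., Carlson, D., Rodrigues, M., Wilcox, D., Calderbank, R., and Carin, L. Designed measurements for vector count data. *NIPS*, 2013.

Wang, L., Razi, A., Rodrigues, M., Calderbank, R., and Carin, L. Nonlinear information-theoretic compressive measurement design. *ICML*, 2014.
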